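# Trace Reconstruction of Random Strings over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trace of a string is obtained by deleting each character independently with probability $p$. We ask how many traces are needed to recover a uniformly random string of length $n$ over an alphabet of size $\sigma$, for any fixed $p\in(0,1)$. For small $p$ and sufficiently large $\sigma=\Omega(\log n)$, McGregor, Price and Vorotnikova (ESA 2014) placed this number between the worst-case complexities at lengths $\frac12\log_\sigma n$ and $O(\log n)$. We close the gap between these lengths. For every $\sigma=\Omega(\log n)$, the answer is, up to constant factors, $\log n$ times the cost of distinguishing the hardest pair of binary strings of length $(1\pm\varepsilon)\log_\sigma n+O(1)$. For $\sigma=n^{a+o(1)}$ with fixed $a>0$, we prove a sharp threshold and determine its constant. When $a\ge1/2$, the threshold is $\log n/\log\frac1{1-(1-p)^2}$. The known bounds for binary and worst-case strings are not improved.

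## 1 Introduction

In trace reconstruction, an unknown string $x$ of length $n$ is sent $m$ times through a channel that deletes each character independently with probability $p$. The task is to recover $x$ from the $m$ outputs, called *traces*. The problem models the recovery of an ancestral sequence from its descendants. It is hard because a surviving character does not reveal where it came from.

A larger alphabet should help when $x$ is random, since characters then identify their own positions more reliably. This paper determines how much it helps, from logarithmic alphabets upwards.

**Previous Work.** Batu et al. [1] introduced the problem. Holenstein et al. [8] showed that polynomially many traces suffice for random binary strings when $p$ is a small constant.

McGregor, Price and Vorotnikova [9] obtained $\exp(\tilde O(\sqrt{\log n}))$ traces for small constant $p$ and an alphabet of size $\Theta(\log n)$, by reducing to arbitrary strings of length $O(\log n)$. They also showed that random strings are at least as hard as arbitrary strings of length $\frac12\log_\sigma n$, and that random binary strings need $\Omega(\log^2n)$ traces. Later upper bounds for random binary strings include $\exp(O(\log^{1/3}n))$ [7] and $\exp(\tilde O(\log^{1/5}n))$ [13], the latter through a reduction to a shifted worst-case problem. Large alphabets have also been studied for coded reconstruction [2].

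For arbitrary strings, the upper bound fell to $\exp(O(n^{1/3}))$ [6,10], then to $\exp(\tilde O(n^{1/5}))$ [4], and then to quasipolynomial [3]. Two recent preprints [11,12] give the bounds $\exp(O(\log^3n\,(\log\log n)^6))$ and $n^{\Omega(\log\log n)}$.

Inserting these into the reductions of [9] gives an upper bound of $\exp((\log\log n)^{3+o(1)})$ for random strings over large alphabets. This bound does not decrease as $\sigma$ grows, while the corresponding lower bound decreases to a constant.

**Our Results.** Fix any $p\in(0,1)$ and put $L=\log_\sigma n$. Let $h(\ell)$ be the cost of distinguishing the hardest pair of binary strings of equal length at most $\ell$, as defined in Section 2.

Theorem 1 shows that for $\sigma=\Omega(\log n)$ and any fixed $\varepsilon\in(0,1)$, the optimal number $m$ of traces satisfies
$$\Omega\big(h((1-\varepsilon)L+1)\log n\big)\le m\le O\big(h((1+\varepsilon)L+2)\log n\big).$$
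Thus $O(\log n)$ traces suffice exactly when $\sigma=n^{\Omega(1)}$. When $L\to\infty$, the upper bound is $\log n\cdot\exp((\log L)^{3+o(1)})$. For polylogarithmic $\sigma$, this has the same form as the bound quoted above, and the gain is that the reduction is tight and holds for every fixed $p$. For sufficiently large alphabets, the explicit bound improves as well.

Theorem 2 removes the constant factors when $\sigma=n^{a+o(1)}$. It shows that
$$m=(\kappa^*(a,p)+o(1))\log n,$$
where $\kappa^*$ is defined by an optimization over binary strings of length at most $2+1/a$.

We take four ingredients from [9]: alignment by common subsequences, locally unique characters, projection onto two letters, and planting hard pairs. The new point in Theorem 1 is that the two-letter projections of a random window are much shorter than the window. Theorem 2 requires a different algorithm, which discards no traces, and a lower bound that accounts for knowledge of the total length.

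## 2 Preliminaries and Terminology

Throughout, $p\in(0,1)$ is fixed, $\rho=1-p$, and logarithms are natural. Algorithms know $n,p,\sigma$.

Let $g(n,p,\sigma)$ be the least number of traces from which a uniformly random $x\in[\sigma]^n$ can be recovered with probability at least $2/3$. Let $f(\ell,p)$ be the corresponding worst-case number for $\{0,1\}^\ell$. The choice of $2/3$ does not affect our theorems: the algorithms fail with probability $n^{-\Omega(1)}$, and the lower bounds give success probability $o(1)$.

Write $\mu_u$ for the distribution of a trace of $u$. For real $\ell\ge1$, define
$$B(u,v)=-\log\sum_w\sqrt{\mu_u(w)\mu_v(w)},\qquad h(\ell)=\max_{\substack{u\ne v\text{ binary}\\|u|=|v|\le\ell}}\frac1{B(u,v)}.$$
The function $h$ is nondecreasing, and $h(1)$ is a positive constant. We use the two standard Bhattacharyya bounds.

* **(B1)** Given $m$ traces of $u$, the likelihood of $v$ is at least that of $u$ with probability at most $e^{-mB(u,v)}$.
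* **(B2)** Given $m$ traces of a fair random choice from $\{u,v\}$, every test errs with probability at least $\frac14e^{-2mB(u,v)}$.

We also use the main theorems of [11,12]: for fixed $p$, as $\ell\to\infty$,
$$\ell^{\Omega(\log\log\ell)}\le f(\ell,p)\le\exp\big(O(\log^3\ell\,(\log\log\ell)^6)\big).\tag{1}$$

**Lemma 1.** *The bounds (1) also hold for $h(\ell)$. Moreover, $B(u,v)=\Omega(1/h(\ell))$ for all distinct binary strings of length at most $\ell$, whether or not their lengths agree.*

*Proof.* Maximum likelihood, (B1) and a union bound give $f(\ell,p)=O(\ell h(\ell))$. Conversely, constantly many runs of a reconstruction algorithm distinguish any pair with error below $1/8$. Hence (B2) gives $h(\ell)=O(\max_{j\le\ell}f(j,p))$. This proves the first assertion, and in particular $h(\ell)=\Omega(\ell)$.

For the second, we may assume $|u|\ne|v|$. The mean trace lengths differ by some $\delta\ge\rho$, and both variances are at most $\rho\ell$. Let $z$ be the midpoint of the means. By Cauchy–Schwarz,
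$$\delta^2=\Big(\sum_w(\mu_u(w)-\mu_v(w))(|w|-z)\Big)^2\le4\big(1-e^{-B(u,v)}\big)\big(2\rho\ell+\delta^2/2\big).$$
Therefore $B(u,v)\ge\rho/(10\ell)$. □

**Notation.** A *letter* is an element of $[\sigma]$, and a *position* is an index of $x$. A *symbol* is an entry at a particular place in a particular trace. Its *origin* is the position it came from, and it is a *copy* of that position. We write "whp" for probability $1-n^{-\Omega(1)}$, and $\mathrm{KL}$ for relative entropy.

## 3 Alphabets of at Least Logarithmic Size

**Theorem 1.** *Fix $p,\varepsilon\in(0,1)$ and $c>0$. Let $\sigma\ge c\log n$ and $L=\log_\sigma n$. For all sufficiently large $n$,*
$$\frac\varepsilon8\,h((1-\varepsilon)L+1)\log n\le g(n,p,\sigma)\le C\,h((1+\varepsilon)L+2)\log n,$$
*where $C$ depends only on $p,\varepsilon,c$.*

### 3.1 Approximate Alignment

We start with a version of the overlap test of [9] that works for every fixed $p$. Set
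$$W=\lceil48\rho^{-2}\log n\rceil,\qquad K=\lceil4\rho^{-2}\rceil,\qquad D=2KW.$$
The *neighborhood* of a symbol is the substring of its trace lying within $W$ places of it. Two symbols, from the same trace or different traces, are *near* if their neighborhoods have a common subsequence of length at least $\rho^2W/2$.

**Lemma 2.** *Suppose $\sigma\to\infty$ and $m\le n$. The following hold whp.*

1. *For $k\ge W$, symbols at most $k$ places apart in a trace have origins at most $Kk$ apart.*
2. *Symbols whose origins are at most $W$ apart are near.*
3. *Near symbols have origins at most $D$ apart.*

*Proof.* Consider an interval of $b\ge W$ positions and two traces, possibly the same one. By the Chernoff bound, both retain a common set of at least $\rho^2b/2$ of these positions, except with probability $e^{-\rho^2b/8}\le n^{-6}$. We may therefore assume this for all intervals and all pairs of traces.

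For (1), the interval between the origins has at most $k+1$ retained positions. Its length is thus less than $W$ or at most $2(k+1)/\rho^2\le Kk$.

For (2), a neighborhood includes every retained position within distance $W$ of the origin. The two source ranges share an interval of at least $W$ positions. Its jointly retained positions give the required subsequence.

For (3), suppose the origins are more than $D$ apart. By (1), the neighborhoods come from disjoint intervals of at most $D+1$ positions each. Put $t=\lceil\rho^2W/2\rceil$. The probability that any two such intervals have a common subsequence of length $t$ is at most $n^24^{D+1}\sigma^{-t}$. This is at most $1/n$ for large $n$, because $D=O(t)$, $t\ge\log n$ and $\sigma\to\infty$. □

### 3.2 Upper Bound

Put $\ell=(1+\varepsilon)L+2$ and take $m=\lfloor Ch(\ell)\log n\rfloor$ traces, for a large constant $C$. Then $\ell=o(\log n)$ and, by Lemma 1, $m=n^{o(1)}$.

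Call position $i$ *isolated* if $x_j\ne x_i$ whenever $0<|i-j|\le KD$.

**Lemma 3.** *For some $G=O(\log n)$ with $G\ge2KD$, whp every interval of $G$ positions contains an isolated position.*

*Proof.* Each position is isolated with probability at least $(1-1/\sigma)^{2KD}\ge\gamma$, for a constant $\gamma>0$. The number of isolated positions in an interval of length $G$ depends on at most $2G$ entries of $x$.

Changing one entry $x_j$ changes this number by at most five. Indeed, any affected position other than $j$ lies within $KD$ of $j$ and carries the old or the new letter. Two affected positions with the same letter must be more than $KD$ apart, so there are at most two for each letter.

By McDiarmid's inequality, the interval has no isolated position with probability at most $e^{-\gamma^2G/25}$. Take $G=\max(2KD,\lceil50\gamma^{-2}\log n\rceil)$ and apply a union bound. □

The next lemma brings the relevant length down from $G$ to $\ell$.

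**Lemma 4.** *Whp, no two letters together occupy more than $\ell$ positions in any interval of length $G$.*

*Proof.* Let $t=\lfloor\ell\rfloor+1$, so that $t\ge3$ and $t-2>(1+\varepsilon)L$. A given set of $t$ positions uses at most two letters with probability at most $2^t\sigma^{2-t}$. The failure probability is therefore at most
$$n\binom Gt2^t\sigma^{2-t}\le n(2eG/t)^t\sigma^{2-t}.$$
Since $G/t\le G/L=O(\log\sigma)$ and $t\le3(t-2)$, this is at most
$$n\sigma^{-(1-o(1))(t-2)}\le n^{-\varepsilon+o(1)}.\qquad\square$$

**Basic Idea and Algorithm.** We cut the traces at positions that can be recognized exactly. We then recover each segment two letters at a time.

* *Find anchors.* For a symbol $z$, let $A(z)$ consist of all symbols that are near $z$ and carry the same letter. Call $A(z)$ an *anchor* if, for every $z'\in A(z)$, this letter occurs nowhere else within $D$ places of $z'$ in its trace.
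* *Order anchors.* Sort the anchors using their order in the traces. Add the two ends of the string as anchors present in every trace.
* *Decode projections.* For each two consecutive anchors, take the pieces between them in all traces containing both. For each pair of letters, erase all other letters from these pieces. Find a maximum-likelihood string of length at most $\ell$ over that pair.
* *Merge.* Assemble each segment from its projections, and concatenate the segments and anchors.

**Lemma 5.** *Whp, each anchor consists of exactly the copies of one position, every isolated position gives an anchor, and the anchors are ordered correctly.*

*Proof.* For large $C$, whp any two positions at distance at most $G$ are retained together in some trace. Assume this and the conclusions of Lemmas 2 and 3.

Let $z$ have origin $i$. By Lemma 2(2), $A(z)$ contains every copy of $i$. If $x_j=x_i$ for some $j$ with $0<|i-j|\le D$, then a trace retaining both positions prevents $A(z)$ from being an anchor. If there is no such $j$, Lemma 2(3) shows that $A(z)$ contains only copies of $i$.

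If $i$ is isolated, Lemma 2(1) with $k=D$ also shows that $A(z)$ passes the anchor test. Consecutive anchors are therefore at most $G$ positions apart, so some trace displays their order. These relations determine the order of all anchors. □

*Proof of the upper bound in Theorem 1.* Fix $x$ satisfying Lemmas 3 and 4. The anchors depend on the traces, so we bound the error simultaneously for all possible endpoints $0\le i<j\le n+1$ with $j-i\le G$.

Fix such endpoints and a pair of letters. Let $u$ be the projection of the segment strictly between them, so $|u|\le\ell$. Let $v\ne u$ be a competing string. A trace contains both endpoints with probability at least $\rho^2$, independently of the deletions between them. By (B1) and Lemma 1, $v$ has likelihood at least that of $u$ with probability at most
$$\big(1-\rho^2(1-e^{-B(u,v)})\big)^m\le e^{-\Omega(m/h(\ell))}\le n^{-3}$$
for large $C$.

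Letters absent from the segment are interchangeable. Hence there are only $O(nG^32^\ell)=n^{1+o(1)}$ events to consider, and whp every projection is decoded correctly. The projections give the number of occurrences of each letter and the relative order of any two occurrences. They therefore determine each segment. □

### 3.3 Lower Bound

We apply the planting argument of [9] at the full length permitted by the alphabet.

*Proof of the lower bound in Theorem 1.* Let $u,v$ attain $h((1-\varepsilon)L+1)$, and let $b$ be their common length. For $1\le i\le\lfloor\sigma/2\rfloor$, let $u^{(i)},v^{(i)}$ be these strings written in the letters $2i-1,2i$.

Divide $x$ into blocks of length $b$, and mark each block that equals some $u^{(i)}$ or $v^{(i)}$. Blocks are marked independently with probability
$$2\lfloor\sigma/2\rfloor\sigma^{-b}\ge\tfrac12n^{\varepsilon-1}.$$
Thus whp at least $n^{\varepsilon/2}$ blocks are marked.

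Reveal the marked blocks' locations and indices $i$, all letters outside them, and the division of every trace into blocks. What remains unknown is an independent fair choice in each marked block, observed through its own $m$ traces.

If $m\le\varepsilon\log n/(8B(u,v))$, then (B2) gives error probability at least $\frac14n^{-\varepsilon/4}$ for each choice. The posterior factorizes over blocks, so the probability of recovering $x$ is at most
$$\big(1-\tfrac14n^{-\varepsilon/4}\big)^{n^{\varepsilon/2}}+o(1)=o(1).\qquad\square$$

Theorem 1 and Lemma 1 give the following explicit bounds.

**Corollary 1.** *Fix $p\in(0,1)$, and let $\sigma=\Omega(\log n)$ and $L=\log_\sigma n$. Then $g(n,p,\sigma)=O(\log n)$ if and only if $L=O(1)$. If $L\to\infty$, then*
$$L^{\Omega(\log\log L)}\le\frac{g(n,p,\sigma)}{\log n}\le\exp\big(O(\log^3L\,(\log\log L)^6)\big).$$

## 4 Alphabets of Polynomial Size

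Now let $\sigma=n^{a+o(1)}$ for a fixed $a>0$. For a binary string $u$ containing both 0 and 1, put
$$s(u)=1-a(|u|-2).$$
Up to renaming its letters, $u$ occurs $n^{s(u)+o(1)}$ times in $x$ in expectation. Let $\mathcal U$ be the finite set of such strings with $s(u)\ge0$.

For distinct $u,v\in\mathcal U$ and $\theta\in[0,1]$, define
$$\Delta_{uv}=|v|-|u|,\qquad M_{uv}(\theta)=\sum_{w:\ \mu_u(w)\mu_v(w)>0}\mu_u(w)^{1-\theta}\mu_v(w)^\theta.$$
The empty trace and Hölder's inequality give $0<M_{uv}(\theta)\le1$. Also, $M_{uv}(1/2)<1$.

**Definition 1.** *A number $\kappa>0$ is* feasible *if there is a $\lambda\in\mathbb R$ such that, for all distinct $u,v\in\mathcal U$,*
$$\min_{0\le\theta\le1}\big(s(u)+\kappa\log M_{uv}(\theta)-\theta\lambda\Delta_{uv}\big)<0.\tag{2}$$
*Let $\kappa^*(a,p)$ be the infimum of the feasible numbers.*

The parameter $\lambda$ is a price per character, reflecting that the length of $x$ is known. Increasing $\kappa$ preserves feasibility, and every sufficiently large $\kappa$ is feasible with $\lambda=0$. The pair $01,10$ has $s=1$, $\Delta=0$ and $M\equiv1-\rho^2$. Hence
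$$\kappa^*(a,p)\ge\kappa_0:=1\Big/\log\frac1{1-\rho^2}.\tag{3}$$

**Theorem 2.** *Fix $p\in(0,1)$ and $a>0$, and let $\sigma=n^{a+o(1)}$. Then*
$$g(n,p,\sigma)=(\kappa^*(a,p)+o(1))\log n.$$
*For fixed $\kappa>\kappa^*$, reconstruction from $\lceil\kappa\log n\rceil$ traces succeeds whp. For fixed $0<\kappa<\kappa^*$, every algorithm using $\lfloor\kappa\log n\rfloor$ traces succeeds with probability $o(1)$.*

### 4.1 Upper Bound

Fix $\kappa>\kappa^*$ and a $\lambda$ satisfying (2). Let $m=\lceil\kappa\log n\rceil$.

**Basic Idea and Algorithm.** Cutting at anchors loses a constant fraction of the traces. We avoid this loss by grouping nearby occurrences of each letter and decoding the groups in pairs.

* *Form groups.* Join two symbols if they are near and carry the same letter. The connected components are *groups*. Two distinct groups are *close* if a symbol of one is near a symbol of the other.
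* *Decode pairs.* For two close groups, label their symbols 0 and 1 respectively, and erase all other symbols. If the traces become $w_1,\dots,w_m$, choose $v\in\mathcal U$ maximizing
$$n^{-\lambda|v|}\prod_{j=1}^m\mu_v(w_j).\tag{4}$$
* *Merge.* Output the string consistent with these interleavings.

Put $R=\lfloor1/a\rfloor$. An *occurrence* of a binary string $u$ containing both bits is a tuple $i_1<\dots<i_{|u|}$ of diameter at most $(2R+1)D$ such that $x_{i_j}=x_{i_k}$ whenever $u_j=u_k$. The deletions at these positions produce $m$ traces of $u$. For $u\in\mathcal U$, the occurrence is *bad* if $u$ is not the unique maximizer of (4) on these traces.

**Lemma 6.** *The following hold whp.*

1. *Every position is retained in some trace.*
2. *No $R+2$ positions of diameter at most $(R+1)D$ carry the same letter.*
3. *No $u$ with $s(u)<0$ and $|u|\le2R+2$ has an occurrence.*
4. *No $u\in\mathcal U$ has a bad occurrence.*

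*Proof.* Part (1) fails with probability at most $np^m\le n(1-\rho^2)^m=n^{-\Omega(1)}$, by (3). Part (2) fails with probability at most $n^{1-a(R+1)+o(1)}$.

For fixed $u$, the expected number of occurrences is at most
$$nD^{O(1)}\sigma^{2-|u|}=n^{s(u)+o(1)}.$$
This proves (3).

For (4), the deletions are independent of $x$. By Markov's inequality, for any $\theta\in[0,1]$, a competitor $v$ scores at least as well as $u$ at a given occurrence with probability at most
$$M_{uv}(\theta)^m\,n^{-\theta\lambda\Delta_{uv}}.$$
Multiply by $n^{s(u)+o(1)}$, choose $\theta$ as in condition (2) of Definition 1, and sum over the finitely many pairs. □

*Proof of the upper bound in Theorem 2.* Assume the conclusions of Lemmas 2 and 6. Every position has a copy, and all its copies lie in one group. Thus the groups partition the positions of $x$.

Consecutive positions of a group are at most $D$ apart. By Lemma 6(2), a group has at most $R+1$ positions and diameter at most $RD$. Two close groups therefore form an occurrence of the string $u$ describing their interleaving. By Lemma 6(3) and (4), $u$ belongs to $\mathcal U$ and is decoded correctly.

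Adjacent positions of $x$ lie in the same group or in close groups. Consequently the decoded strings give the size of every group and the relative order of every two adjacent positions. All the decoded order relations are correct, so they determine $x$. □

### 4.2 Lower Bound

Fix $0<\kappa<\kappa^*$ and let $m=\lfloor\kappa\log n\rfloor$. We will construct many strings of length $n$ whose total likelihood far exceeds that of $x$. The first step selects local replacements with no net change in length.

**Lemma 7.** *There are $\eta>0$ and a nonempty finite list of triples $(u,v,\psi)$, with distinct $u,v\in\mathcal U$ and $\psi\in\mathbb R$, such that $\sum\Delta_{uv}=0$, $\sum\psi\ge0$, and each triple satisfies*
$$s(u)+\kappa\log M_{uv}(\theta)-\theta\psi\ge\eta\qquad(0\le\theta\le1).\tag{5}$$

*Proof.* Choose $\kappa<\kappa'<\kappa^*$, and set
$$F_{uv}(\theta)=s(u)+\kappa'\log M_{uv}(\theta),\qquad\phi_{uv}=\inf_{0<\theta\le1}\frac{F_{uv}(\theta)}\theta\in[-\infty,\infty).$$
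At $\kappa'$, condition (2) says that $\phi_{uv}<\lambda\Delta_{uv}$. No $\lambda$ satisfies all these inequalities. Hence one of the following holds.

* Some pair has $\Delta=0$ and $\phi\ge0$. Let the list consist of that pair.
* Two pairs have $\Delta_1>0>\Delta_2$ and finite values $\phi_1,\phi_2$ with $|\Delta_2|\phi_1+\Delta_1\phi_2\ge0$. List the first pair $|\Delta_2|$ times and the second $\Delta_1$ times.

We next ensure that $s(u)>0$ for every listed pair. If $s(u)=0$ and $\Delta_{uv}\le0$, then $u$ is not a subsequence of $v$. Thus $M_{uv}(0)<1$ and $\phi_{uv}=-\infty$, so this pair is not listed.

It remains to consider $s(u_1)=0$ in the second case. Then $M_{u_1v_1}(1/2)<1$ gives $\phi_1<0$, so $\phi_2>0$. Replace the first pair by $(v_2,u_2)$ and list each of the two pairs once. This is valid because $s(v_2)>s(u_2)>0$ and
$$F_{v_2u_2}(\theta)\ge F_{u_2v_2}(1-\theta)\ge0.$$

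Finally, put $\psi=(\kappa/\kappa')\phi_{uv}$. The left side of (5) equals
$$\frac\kappa{\kappa'}\big(F_{uv}(\theta)-\theta\phi_{uv}\big)+\Big(1-\frac\kappa{\kappa'}\Big)s(u).$$
The first term is nonnegative and the second is a positive constant. □

The next step uses the usual exponential tilting from hypothesis testing [5].

**Lemma 8.** *If (5) holds, there is a distribution $Q$ on the common traces of $u$ and $v$ such that*
$$s(u)-\kappa\,\mathrm{KL}(Q\|\mu_u)\ge\eta,\qquad s(u)-\kappa\,\mathrm{KL}(Q\|\mu_v)\ge\psi+\eta.$$

*Proof.* Let $H(\theta)$ be the left side of (5), and let $\theta$ minimize it on $[0,1]$. Then $\theta H'(\theta)\le0\le(1-\theta)H'(\theta)$. Take $Q=\mu_u^{1-\theta}\mu_v^\theta/M_{uv}(\theta)$ on the common support. Since $(\log M_{uv})'(\theta)=\mathbb E_Q\log(\mu_v/\mu_u)$, we have
$$s(u)-\kappa\,\mathrm{KL}(Q\|\mu_u)=H(\theta)-\theta H'(\theta),$$
$$s(u)-\kappa\,\mathrm{KL}(Q\|\mu_v)-\psi=H(\theta)+(1-\theta)H'(\theta).$$
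Both right sides are at least $\eta$. □

*Proof of the lower bound in Theorem 2.* Let $J=\lceil\log^2n\rceil$, and call the positive multiples of $J$ below $n-2J$ *sites*. Divide the sites into consecutive ranges of nearly equal size, one for each triple in Lemma 7. Each range has $n^{1-o(1)}$ sites.

*One range.* Consider the range assigned to $(u,v,\psi)$, and take $Q$ from Lemma 8. Round $Q$ to a distribution $Q_m$ on the same support, with probabilities that are multiples of $1/m$ and with $Q_m\to Q$.

A site *matches* if the block of length $|u|$ starting there equals $u$ up to an injective renaming of letters. This has probability $n^{s(u)-1+o(1)}$. At a matching site, we may replace $u$ by $v$ under the same renaming. If the block's traces are $w_1,\dots,w_m$, give the site weight
$$\prod_{j=1}^m\frac{\mu_v(w_j)}{\mu_u(w_j)}.$$

By the method of types [5], these traces have empirical distribution $Q_m$ with probability at least
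$$(m+1)^{-O(1)}e^{-m\mathrm{KL}(Q_m\|\mu_u)}=n^{-\kappa\mathrm{KL}(Q\|\mu_u)-o(1)}.$$
In that event, the weight is $n^{\kappa\mathrm{KL}(Q\|\mu_u)-\kappa\mathrm{KL}(Q\|\mu_v)+o(1)}$.

Sites are independent. The expected number that match and have this empirical distribution is at least $n^{s(u)-\kappa\mathrm{KL}(Q\|\mu_u)-o(1)}\ge n^{\eta-o(1)}$. By the Chernoff bound, whp the total weight in the range is at least
$$n^{s(u)-\kappa\mathrm{KL}(Q\|\mu_v)-o(1)}\ge n^{\psi+\eta-o(1)}.$$

*Combining the ranges.* Choose one matching site from each range and make the corresponding replacements. This produces a string $x'$ of length $n$. Give it the product of the chosen weights, and let $Z$ be the sum over all choices. Since $\sum\psi\ge0$, whp $Z\ge n^{\eta/2}$.

Whp, different choices give different strings. To see this, consider the first site used by one choice but not the other. If its replacement preserves length, the strings differ there. Otherwise, equality of the strings forces a substring of $x$ of length $J-O(1)$ to have period $|\Delta_{uv}|=O(1)$. The probability of such a substring is at most $O(n)\sigma^{-J+O(1)}$.

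*Bounding the posterior.* Fix $x$ and cut it at the boundaries of all matching blocks. Let $Y$ record the traces of all the resulting pieces, and let $T$ be the observed traces obtained by concatenation. Cut each $x'$ correspondingly. Its weight is $\Pr(Y\mid x')/\Pr(Y\mid x)$.

Summing over the values of $Y$ that concatenate to $T$ gives
$$\sum_{x'}\frac{\Pr(T\mid x')}{\Pr(T\mid x)}\ge\mathbb E[Z\mid x,T].$$
Because $Z\ge n^{\eta/2}$ whp, the right side is at least $n^{\eta/2}/2$ with probability $1-o(1)$. The prior is uniform, so with probability $1-o(1)$ the true string has posterior probability at most $2n^{-\eta/2}$. Every algorithm therefore succeeds with probability at most $2n^{-\eta/2}+o(1)$. □

### 4.3 Evaluating the Threshold

**Corollary 2.** *Fix $p\in(0,1)$ and $a\ge1/2$, and let $\sigma=n^{a+o(1)}$. Then*
$$g(n,p,\sigma)=(1+o(1))\frac{\log n}{\log\frac1{1-(1-p)^2}}.$$

*Proof.* By (3), it suffices to show that every $\kappa>\kappa_0$ is feasible. Choose $\lambda$ large enough that (2) holds at $\theta=1$ for all pairs with $\Delta_{uv}>0$.

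Now suppose $\Delta_{uv}\le0$. If $s(u)=0$, use $\theta=0$ and $M_{uv}(0)<1$. Otherwise $|u|\le3$, so $u$ and $v$ are among
$$01,\ 10,\ 001,\ 010,\ 100,\ 011,\ 101,\ 110.$$
These strings have pairwise distinct sets of length-two subsequences. If $u$ has one that $v$ lacks, then $M_{uv}(0)\le1-\rho^2$. This always happens when $|u|>|v|$. In the remaining case, the lengths agree and $v$ has one that $u$ lacks, so $M_{uv}(1)\le1-\rho^2$. Since $s(u)\le1$, condition (2) holds in both cases. □

The range $a\ge1/2$ is the largest on which this formula holds for all $p$. Indeed, $0110$ and $1001$ give equal probability to each trace of length at most two, so $M_{0110,1001}(\theta)\ge1-4\rho^3$. For $a<1/2$ and sufficiently small fixed $\rho$, it follows that
$$\kappa^*(a,p)\ge\frac{1-2a}{\log\frac1{1-4\rho^3}}>\kappa_0.$$
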